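# Limits of optimally weighted Monte Carlo integration in the Cauchy–Kubota formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how well a weighted sum of $N$ independent uniform projection volumes can approximate the $\ell$-th intrinsic volume, in the worst case over convex bodies in $\mathbb R^n$ with $n$ fixed. Let $c=n-\ell$. With probability tending to one, the best real weights give relative error $N^{-\beta+o(1)}$, where $\beta=\frac12+\frac{4-c}{2(n-1)}$ for $c\le4$ and $\beta=2/c$ for $c\ge4$. A single set of nonnegative weights on random flags attains these exponents for all $\ell$ at once. The central cases are $c=2,3$. There we show, for every even $\ell$, that independent points are not optimal: rules built from Hopf fibrations reach the exponent $\frac12+\frac{4-c}{2(n-2)}$. For the second intrinsic volume in $\mathbb R^4$ and $\mathbb R^5$, the optimal exponents over all points and weights are $1$ and $2/3$, while independent points reach only $5/6$ and $5/8$.

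## 1. Introduction

### 1.1. Motivation

In Sobolev spaces on a closed manifold, independent uniform points with optimized weights integrate at the best possible rate. Ehler, Gräf, and Oates [8] proved this up to a logarithm, which Krieg and Sonnleitner [13] removed. Sorokin, Guo, and Lim [19] made the weights computable on matrix manifolds. As an application, they used one rule on a flag manifold to approximate several intrinsic volumes through the Cauchy–Kubota formula.

The integrands in that application need not belong to the Sobolev space for which the rule is optimal. We therefore ask how far the rule can be improved on these integrands, first by changing the weights and then by changing the points. The dimension of the flag manifold turns out to play no role, and independent points can lose a power of $N$.

### 1.2. Flags and projection functions

Fix $n\ge3$ and $1\le\ell\le n-1$, and call $c=n-\ell$ the codimension. Let $G=\mathrm{Gr}(\ell,\mathbb R^n)$, with dimension $d=\ell c$ and uniform probability measure $\mu$. Write $\pi_E$ for the orthogonal projection onto $E$. For a convex body $K$ with interior points, put
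$$f_K(E)=\mathrm{Vol}_\ell(\pi_EK),\qquad I(K)=\int_Gf_K\,d\mu .$$
The Cauchy–Kubota formula says that the intrinsic volume $T_\ell(K)$ is a fixed multiple of $I(K)$.

Points $\mathcal X=(X_1,\dots,X_N)$ on the complete flag manifold determine subspaces $E_1,\dots,E_N\in G$ for each $\ell$. These subspaces are independent and uniform when the flags are.

### 1.3. Worst-case error of cubature over convex bodies

For a measure $\nu$ on $G$ and weights $w\in\mathbb R^N$, define
$$\|\nu\|=\sup_K\frac{|\nu(f_K)|}{I(K)},\qquad \mathrm{WCE}_\ell(\mathcal X,w)=\Big\|\mu-\sum_{i=1}^Nw_i\delta_{E_i}\Big\| .$$
Thus the worst body may depend on the rule.

The study of such estimates goes back to Betke and McMullen [4]. For $c=1$ the problem amounts to approximating a ball by zonotopes. Its exponent $\frac12+\frac3{2(n-1)}$ is due to Bourgain, Lindenstrauss, and Milman [5, 6], and Matoušek [14] and Siegel [18] removed the logarithms. An [2] recently revisited this case and raised the question of finite formulas on Grassmannians. For $\ell=1$ the exponent $2/(n-1)$ is the familiar one for integrating convex functions [12]. We know of no earlier sharp exponent for $2\le\ell\le n-2$, where Lipschitz continuity of $f_K$ yields only $N^{-1/d}$.

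Set
$$\beta=\begin{cases}\frac12+\frac{4-c}{2(n-1)},&c\le4,\\[2pt] \frac2c,&c\ge4.\end{cases}$$
Table 1 lists the results, where an exponent $a$ stands for the error $N^{-a+o(1)}$. The last three rows are the main contribution.

| case | independent points, best weights | best points and weights |
|---|---|---|
| $c=1$, $c\ge4$, or $\ell=1$ | $\beta$ | $\beta$ |
| $c\in\{2,3\}$, $\ell\ge2$ | $\frac12+\frac{4-c}{2(n-1)}$ | at least $\frac12+\frac{4-c}{2(n-2)}$ for even $\ell$ |
| $n=4$, $\ell=2$ | $5/6$ | $1$ |
| $n=5$, $\ell=2$ | $5/8$ | $2/3$ |

*Table 1. Exponents of the worst-case error over convex bodies.*

### 1.4. Challenges addressed in this article

1. The first challenge is that $f_K$ is rough and depends nonlinearly on $K$. We write its dyadic pieces as superpositions of kernels indexed by the sphere $S^{n-1}$. This gives the upper bound in Theorem 2.4.
2. The second challenge is to exclude all real weights when $c\in\{2,3\}$, including very large weights on close pairs of points. Theorem 2.7 does this by constructing a perturbation of the ball that is invisible, to first order, in every sampled projection.
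3. The third challenge is to find better points. Complex hyperplanes cover the sphere evenly with only $n-2$ parameters. Theorem 3.2 uses them for even $\ell$ and $c\in\{2,3\}$.

### 1.5. Outline of remaining sections

Section 2.1 collects standard tools, and Section 2.2 decomposes projection functions. Sections 2.3 and 2.4 prove the upper and lower bounds for independent points. Section 3 constructs the faster rules and returns to the experiment of [19]. Section 4 concludes.

## 2. Methods

### 2.1. Notation and standard tools

Let $S=S^{n-1}$, and let $\sigma$ and $\sigma_E$ be the uniform probability measures on $S$ and $S\cap E$. We use $\operatorname{dist}(E,E')=\|\pi_E-\pi_{E'}\|_{\rm op}$, which is comparable to geodesic distance. Throughout, $\varepsilon>0$ is small and fixed, and $B$ is an arbitrarily large constant. Implicit constants never depend on $N$, $K$, or a frequency. By approximation, upper bounds need only be proved for bodies whose support function $h$ is smooth on $\mathbb R^n\setminus\{0\}$.

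Let $\Delta$ be the Casimir operator of $\mathrm O(n)$, that is, the sum of the second derivatives along rotations in the coordinate planes. It does not depend on the orthonormal basis, and it is a Laplace–Beltrami operator on $G$ and on $S$. A *frequency* is an eigenvalue of $\sqrt{-\Delta}$. Fix a smooth nonincreasing $\varphi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
$$P_\lambda=\varphi(\sqrt{-\Delta}/\lambda),\qquad D_\lambda=P_\lambda-P_{\lambda/2}.$$
We use three standard facts.

**(F1)** Consider $G$ or $S$, of dimension $D$, and let $m$ range over a bounded subset of $C_c^\infty(0,\infty)$. For $\lambda\ge1$, the $j$-th derivatives of the kernel of $m(-\Delta/\lambda^2)$ are $O(\lambda^{D+j}(1+\lambda\operatorname{dist})^{-B})$. This is [9, Lemma 4.1], applied on an oriented cover if necessary. The same bound holds for $P_\lambda$: sum the lower dyadic pieces near the diagonal and the higher ones away from it. In particular, $\|P_\lambda f\|_{C^j}\lesssim\lambda^j\|f\|_\infty$ and $\|f-P_\lambda f\|_\infty\lesssim\lambda^{-2j}\|f\|_{C^{2j}}$.

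**(F2)** A function on a homogeneous space of $\mathrm O(n)$ or $\mathrm U(n/2)$ has *degree* at most $L$ if its lift to the group is a polynomial of degree at most $L$ in the real matrix entries. By highest weight theory, for $L\ge1$, degree $O(L)$ is equivalent to having all frequencies $O(L)$. On a space of dimension $D$, these functions span a space of dimension $O(L^D)$. On $S$ they are ordinary polynomials of degree $O(L)$, for either group.

**(F3)** The Radon transform $Ru(E)=\sigma_E(u)$ commutes with $\Delta$. The operator $R^*R$ annihilates odd spherical harmonics and multiplies those of even degree $k$ by a number $\asymp(1+k)^{1-\ell}$ [20].

Borrowing a notation from random matrix theory, we write $Y\prec Z$ if, for all $\delta,B>0$, we have $\mathbb P(|Y|>N^\delta Z)\le N^{-B}$ for large $N$, uniformly in any parameters. Such bounds pass to maxima over $N^{O(1)}$ indices. By a net argument, they also pass to the suprema below, whose Lipschitz constants are $N^{O(1)}$.

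For independent centered variables bounded by $b$ with total variance $v$, Bernstein's inequality gives a sum $\prec\sqrt v+b$. For independent positive semidefinite matrices of size $N^{O(1)}$ and norm at most $b$, the matrix Chernoff inequality [21] gives
$$\Big\|\sum_kY_k\Big\|_{\rm op}\prec\Big\|\sum_k\mathbb EY_k\Big\|_{\rm op}+b. \tag{1}$$
This includes nonnegative scalars.

Finally, put $\omega_\lambda(x,E)=(1+\lambda\operatorname{dist}(x,E))^{-2n}$. Then
$$\int_S\omega_\lambda(x,E)\,d\sigma(x)=\int_G\omega_\lambda(x,E)\,d\mu(E)\asymp\lambda^{-c}. \tag{2}$$

### 2.2. Dyadic decomposition of projection functions

Let $V=E\oplus\mathbb Rv$, where $v\perp E$ is a unit vector, and let $a\in E$. Cauchy's projection formula gives
$$\mathrm{Vol}_\ell\big((\pi_E+s\,av^\top)K\big)=\frac12\int_{S\cap V}|\langle v-sa,x\rangle|\,\det\big(D^2h(x)|_{V\cap x^\perp}\big)\,dx. \tag{3}$$
Here $dx$ is surface measure and $D^2h$ is restricted as a quadratic form. The right side is convex in $s$, as in the shadow systems of Rogers and Shephard [17].

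Let $M_K(x)=\bigwedge^\ell D^2h(x)$ be the matrix of $\ell\times\ell$ minors. It is positive semidefinite. Its trace is the $\ell$-th elementary symmetric function of the principal radii, so
$$\int_S\operatorname{trace}M_K\,d\sigma=C_{n,\ell}\,I(K). \tag{4}$$
For $x\in S\cap E$, let $\xi$ be a unit $(\ell-1)$-vector representing $E\cap x^\perp$. Let $\tau(x,E)$ be $|S^{\ell-1}|$ times the orthogonal projector onto $\{\xi\wedge v:v\in E^\perp\}$.

**Lemma 2.1.** *We have*
$$g_K(E):=(\Delta+\ell c)f_K(E)=\int\langle\tau(x,E),M_K(x)\rangle\,d\sigma_E(x)\ge0 .$$

*Proof.* Take orthonormal bases $e_1,\dots,e_\ell$ of $E$ and $v_1,\dots,v_c$ of $E^\perp$. Only rotations in the planes $(e_i,v_j)$ move $E$. For fixed $j$ they preserve $V=E\oplus\mathbb Rv_j$. Their second derivatives add up to the spherical Laplacian, at $u=v_j$, of
$$u\longmapsto f_K(V\cap u^\perp)=\frac12\int_{S\cap V}|\langle u,x\rangle|\det\big(D^2h(x)|_{V\cap x^\perp}\big)\,dx .$$
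On the $\ell$-sphere, $(\Delta_u+\ell)\frac12|\langle u,x\rangle|=\delta(\langle u,x\rangle)$. For $x\in E$, the determinant equals $\langle\xi\wedge v_j,M_K(x)\,\xi\wedge v_j\rangle$. Summing over $j$ gives the identity. ∎

Fix a large power of two $\lambda_0=\lambda_0(n)$. Sums over $\lambda$ run over powers of two.

**Lemma 2.2.** *For dyadic $\lambda>\lambda_0$ there are matrix-valued kernels $\Omega_\lambda$ on $S\times G$ with the following properties.*

1. *$D_\lambda f_K(E)=\int\langle\Omega_\lambda(x,E),M_K(x)\rangle\,d\sigma(x)$ and $|\Omega_\lambda|\lesssim\lambda^{c-2}\omega_\lambda$.*
2. *In each of its two variables, $\Omega_\lambda$ contains only frequencies $\asymp\lambda$.*
3. *For every complex measure $\nu$ on $G$ and dyadic $\lambda_0\le\kappa\le\Lambda$,*
$$\frac{|\nu(f_K-P_\kappa f_K)|}{I(K)}\lesssim\sum_{\kappa<\lambda\le\Lambda}\sup_x|\nu(\Omega_\lambda(x,\cdot))|+\Lambda^{-2}\sum_{\lambda_0\le\lambda\le\Lambda}\lambda^c\sup_x|\nu|(\omega_\lambda(x,\cdot)). \tag{5}$$

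*Proof.* (1) Let $\mu_x$ be the uniform probability measure on $\{E'\in G:x\in E'\}$, so that $d\mu(E')\,d\sigma_{E'}(x)=d\sigma(x)\,d\mu_x(E')$. This submanifold has codimension $c$ and lies at distance at least $\operatorname{dist}(x,E)$ from $E$. Hence
$$\int\lambda^d(1+\lambda\operatorname{dist}(E,E'))^{-B}\,d\mu_x(E')\lesssim\lambda^c\omega_\lambda(x,E). \tag{6}$$
Let $k_\lambda$ be the kernel of $(\Delta+\ell c)^{-1}D_\lambda$, which is defined because $\lambda_0$ is large. Set
$$\Omega_\lambda(x,E)=\int k_\lambda(E,E')\,\tau(x,E')\,d\mu_x(E').$$
Lemma 2.1, (F1), and (6) give the first item.

(2) The claim in the variable $E$ is clear. For $g\in\mathrm O(n)$ we have $\Omega_\lambda(gx_0,E)=g\cdot\Omega_\lambda(x_0,g^{-1}E)$, and the action of $g$ on matrices has degree $2\ell$. By (F2), the right side has degree $O(\lambda)$ in $g$. It is also orthogonal to all polynomials whose degree is below a small multiple of $\lambda$. This proves the claim in $x$.

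(3) The first item and (4) control the pieces with $\kappa<\lambda\le\Lambda$. It remains to bound $f_K-P_\Lambda f_K$ at a point $E$. Put
$$\Theta_\lambda=\int\lambda^d(1+\lambda\operatorname{dist}(E,E'))^{-B}g_K(E')\,d\mu(E')\lesssim\lambda^c\int\omega_\lambda(x,E)\operatorname{trace}M_K(x)\,d\sigma(x).$$
Consider a ball of radius $\asymp1/\Lambda$ about $E$. By (F1), the $C^2$ norm of $D_\lambda f_K$ on this ball is $O(\Theta_\lambda)$ for $\lambda_0<\lambda\le\Lambda$. For $\lambda>\Lambda$, the mean of $|D_\lambda f_K|$ over the ball is $O(\lambda^{-2}\Theta_\Lambda)$. Also $\|P_{\lambda_0}f_K\|_{C^2}\lesssim I(K)$.

For a linear map $Y:E\to E^\perp$, put
$$F(Y)=\mathrm{Vol}_\ell((\pi_E+Y^\top)K)=\det(\mathrm{Id}+Y^\top Y)^{1/2}f_K(\operatorname{graph}Y).$$
By (3), applied to linear images of $K$, the function $F$ is convex in each entry of $Y$. A convex function of one variable satisfies $|\phi(0)|\lesssim\frac1r\int_{-r}^r|\phi|$. Applying this one coordinate at a time bounds a separately convex function at the center of a cube by its mean absolute value.

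Define $\widetilde F$ by replacing $f_K$ with $P_\Lambda f_K$ in the last expression for $F$. Apply the preceding bound, on a cube of side $1/\Lambda$, to $F$ minus the affine Taylor polynomial of $\widetilde F$ at $0$. This gives
$$|f_K-P_\Lambda f_K|(E)\lesssim\operatorname{mean}|F-\widetilde F|+\Lambda^{-2}\|\widetilde F\|_{C^2}\lesssim\Lambda^{-2}\Big(I(K)+\sum_{\lambda_0\le\lambda\le\Lambda}\Theta_\lambda\Big).$$
Integrate against $|\nu|$, and use (4) and $\omega_{\lambda_0}\asymp1$. ∎

### 2.3. Weights for independent points

Random points support positive rules that are exact on spaces of nearly full dimension [15]. We also need concentration outside the space. We obtain it by correcting the error in batches, as in sequential Monte Carlo [11] and Gross's golfing scheme [10].

**Lemma 2.3.** *Let $\eta$ be the invariant probability measure on a homogeneous space of $\mathrm O(n)$ or $\mathrm U(n/2)$, and let $Y_1,\dots,Y_N$ be independent with law $\eta$. Let $\mathcal P$ be an invariant space of real functions, of degree at most $N$ and dimension $Q\le N^{1-\varepsilon}$. Let $\rho\in\mathcal P$ with $\|\rho\|_\infty\lesssim1$, and fix $B\ge1$.*

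*There is a measure $\nu=\sum w_i\delta_{Y_i}$ with $\max|w_i|\prec1/N$ such that, for deterministic $f$,*
$$\nu(f)-\eta(\rho f)\prec\begin{cases}N^{-B}\|f\|_2,&f\in\mathcal P,\\ N^{-1/2}\|f\|_2+N^{-1}\|f\|_\infty,&f\text{ bounded}.\end{cases}$$
*If $\rho=1$, the weights are nonnegative with probability tending to one.*

*Proof.* By invariance, the reproducing kernel $k$ of $\mathcal P\subset L_2(\eta)$ satisfies $|k|\le Q$ and $\|k(y,\cdot)\|_2^2=Q$. Put $\delta=N^{-\varepsilon/4}$. Form $J=\lceil4B/\varepsilon\rceil$ batches of size $m=\lfloor N/J\rfloor$, and give leftover points weight zero. Starting from $\rho_0=\rho$, define for batch $j$
$$w_i=\frac{1-\delta}m\,\rho_{j-1}(Y_i),\qquad\rho_j=\rho_{j-1}-\sum_{i\text{ in batch }j}w_i\,k(\cdot,Y_i).$$
Given the earlier batches, $\rho_j$ has mean $\delta\rho_{j-1}$. Bernstein's inequality gives $\|\rho_j-\delta\rho_{j-1}\|_\infty\prec\delta^2\|\rho_{j-1}\|_\infty$. By induction, $\|\rho_j-\delta^j\rho\|_\infty\prec\delta^{j+1}$, which proves both claims about the weights.

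For $f\in\mathcal P$ the error is $-\eta(\rho_Jf)$. For $f\perp\mathcal P$ each batch is conditionally centered, and Bernstein's inequality gives the second bound. A general $f$ splits into these two parts, and its projection onto $\mathcal P$ is bounded by $\sqrt Q\,\|f\|_2$. ∎

**Theorem 2.4.** *Let $X_1,\dots,X_N$ be independent uniform complete flags, and let $\varepsilon>0$. With probability tending to one, there are nonnegative weights summing to one such that*
$$\mathrm{WCE}_\ell(\mathcal X,w)\le N^{-\beta+\varepsilon}\qquad\text{simultaneously for }\ell=1,\dots,n-1 .$$

*Proof.* Take $t=N^{(1-2\varepsilon)/(n-1)}$. For each $\ell$, consider the functions on $G$ with frequencies at most $2\lambda_0$, together with the entries of $\Omega_\lambda(x,\cdot)$ for $x\in S$ and $\lambda\le t$. Let $\mathcal P$ be the span of all their pullbacks to the flag manifold. This space is invariant. Since $\Omega_\lambda$ is a polynomial of degree $O(\lambda)$ in $x\in S$, we have $\dim\mathcal P\lesssim t^{n-1}$.

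Apply Lemma 2.3 with $\rho=1$. Fix $\ell$ and a dyadic $\Lambda\asymp N^{1/c}$, and regard $\nu$ as a measure on $G$. The errors on $P_{\lambda_0}f_K$ and on the kernels with $\lambda\le t$ are negligible. For $t<\lambda\le\Lambda$, (2) gives
$$\sup_x|(\nu-\mu)(\Omega_\lambda(x,\cdot))|\prec N^{-1/2}\lambda^{c/2-2}+N^{-1}\lambda^{c-2}\lesssim N^{-1/2}\lambda^{c/2-2}.$$
For $\lambda\le\Lambda$, (1) and (2) give
$$\sup_x|\nu|(\omega_\lambda(x,\cdot))\prec\lambda^{-c}. \tag{7}$$
Since $\Lambda^{-2}\asymp N^{-1/2}\Lambda^{c/2-2}$, inequality (5) yields
$$\|\nu-\mu\|\prec N^{-1/2}\max\{t^{c/2-2},\Lambda^{c/2-2}\}=N^{-\beta+O(\varepsilon)}. \tag{8}$$
Finally, $\sum w_i-1\prec N^{-B}$, so we may normalize the weights and then decrease $\varepsilon$. ∎

### 2.4. Lower bounds for arbitrary weights

**Lemma 2.5.** *Suppose that $0\ne u\in C^\infty(S)$ satisfies $Ru(E_i)=0$ for all $i$. Then, for all real weights,*
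$$\mathrm{WCE}_\ell(\mathcal X,w)\gtrsim|\sigma(u)|/\|u\|_{C^2}.$$

*Proof.* Let $s_0$ be a small multiple of $1/\|u\|_{C^2}$. For $|s|\le s_0$, the function $1+su$ is the support function of a body $K_s$ with $I(K_s)\lesssim1$. Each $f_{K_s}(E)$ is a polynomial in $s$ of degree at most $\ell$, with derivative $|S^{\ell-1}|Ru(E)$ at zero.

The cubature error for $K_s$ is therefore a polynomial with derivative $|S^{\ell-1}|\sigma(u)$ at zero. It is $O(\mathrm{WCE}_\ell)$ on $[-s_0,s_0]$. Markov's inequality for polynomials gives the claim. ∎

**Corollary 2.6.** *For all points and all real weights, $\mathrm{WCE}_\ell\gtrsim N^{-2/c}$. If $c=1$, $c\ge4$, or $\ell=1$, then $\mathrm{WCE}_\ell\gtrsim N^{-\beta}$.*

*Proof.* Let $s$ be a small multiple of $N^{-1/c}$. The points within $3s$ of some $E_i$ cover at most half of $S$. Take a smooth nonnegative cutoff $u$ that equals $1$ outside this set, vanishes on every $E_i$, and has $\|u\|_{C^2}\lesssim s^{-2}$. Lemma 2.5 gives the first claim. It also settles $c\ge4$ and $\ell=1$, where $\beta=2/c$.

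For $c=1$ we recall the classical argument. Letting $K$ tend to flat discs shows that $\mathrm{WCE}_\ell$ dominates the supremum of the cosine transform of the error measure. The even multipliers of that transform have size $\asymp(1+k)^{-(n+2)/2}$. So $\mathrm{WCE}_\ell$ dominates the worst-case error in $H^{(n+2)/2}(\mathbb{RP}^{n-1})$, which is $\gtrsim N^{-(n+2)/(2(n-1))}$ by [7]. ∎

In the remaining cases we use the randomness of the points. Theorem 3.2 shows that this cannot be avoided.

**Theorem 2.7.** *Let $\ell\ge2$, $c\in\{2,3\}$, and $\varepsilon>0$. If $E_1,\dots,E_N$ are independent and uniform, then with probability tending to one*
$$\inf_{w\in\mathbb R^N}\mathrm{WCE}_\ell(\mathcal X,w)\ge N^{-\frac12-\frac{4-c}{2(n-1)}-\varepsilon}.$$

*Proof.* We construct a function for Lemma 2.5. Put
$$r=N^{-1/(n-1)},\qquad s=N^{-\varepsilon}r,\qquad t=N^{2\varepsilon}/r .$$
Since $c<n-1$, we may assume $t^c\le N$.

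If $\operatorname{dist}(E,E')\ge r/2$, there is a unit vector $e\in E$ with $\operatorname{dist}(x,E')\ge\frac r2|\langle x,e\rangle|$ for all $x\in E$. As $\ell\ge2$, such pairs satisfy
$$\int\omega_\lambda(x,E')\,d\sigma_E(x)\lesssim\frac1{\lambda r}. \tag{9}$$

*Step 1: cutting out close pairs.* Given the $E_i$, draw independent auxiliary points $\widetilde E_i$ with densities proportional to the squared kernels $P_t(E_i,\cdot)^2$. The normalizing constant does not depend on $E_i$, and it is $\asymp t^d$ by Weyl's law. This has three consequences.

- The $\widetilde E_i$ are independent and uniform.
- By (F1), $\max_i\operatorname{dist}(E_i,\widetilde E_i)\le s$ outside an event of probability $O(N^{-B})$.
- Given all the $\widetilde E_i$, the $E_i$ are independent, with densities of degree $O(t)$.

Call $i$ *bad* if $\operatorname{dist}(\widetilde E_i,\widetilde E_k)\le r$ for some $k\ne i$, and *good* otherwise. Let $\mathcal T$ be the set of points of $S$ within $3s$ of some $\widetilde E_k$ with $k$ bad. We claim that
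$$\sigma(\mathcal T)+\max_{i\text{ good}}\sigma_{E_i}(\mathcal T)\prec N^{-\varepsilon}. \tag{10}$$

Condition on $E_i$. For $k\ne i$ put
$$o_k=\sigma_{E_i}\{x:\operatorname{dist}(x,\widetilde E_k)\le3s\}\cdot\mathbf 1[\operatorname{dist}(E_i,\widetilde E_k)\ge r/2].$$
By (9) and (2), $o_k\lesssim N^{-\varepsilon}$ and $\mathbb Eo_k\lesssim s^c$. Hence $\sum o_k\prec Ns^c+N^{-\varepsilon}$. If $i$ is good, then $\sigma_{E_i}(\mathcal T)$ is at most
$$\sum o_k\,\mathbf 1[\operatorname{dist}(\widetilde E_k,\widetilde E_{k'})\le r],$$
summed over distinct $k,k'\ne i$.

Distinct indices differ in some binary digit. It therefore suffices to bound $O(\log N)$ sums in which $k$ and $k'$ range over fixed disjoint sets. In such a sum, condition on the first set. The terms indexed by $k'$ are then independent, with total mean $O(Nr^d\sum o_k)$. Each term is $\prec N^{-\varepsilon}$, because $Nr^d\le1$ implies that every ball of radius $r$ contains $\prec1$ auxiliary points. By (1), the sum is $\prec N^2r^ds^c+N^{-\varepsilon}$. Now
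$$d+c-2(n-1)=(\ell-1)(c-2)\ge0,$$
so $N^2r^{d+c}\le1$, and the sum is $\prec N^{-\varepsilon}$. The same argument with $o_k=Cs^c$ bounds $\sigma(\mathcal T)$. This proves (10).

By mollification, choose $\zeta_0:S\to[0,1]$ that equals $1$ off $\mathcal T$, vanishes within $s$ of each bad $\widetilde E_k$, and has $\|\zeta_0\|_{C^j}\lesssim s^{-j}$. Put $\zeta=P_t\zeta_0$. This function depends only on the auxiliary points. Since $ts=N^\varepsilon$, we have $\|\zeta-\zeta_0\|_\infty=O(N^{-B})$.

*Step 2: oscillating functions along great spheres.* By symmetry, $D_\lambda\sigma_E$ takes a constant value $a_\lambda$ on $S\cap E$. Averaging over $E$ and using (F3) gives $a_\lambda=\operatorname{trace}(D_\lambda R^*R)\asymp\lambda^c$ for large $\lambda$. Define
$$\psi_{\lambda,E}=a_\lambda^{-1}D_\lambda\sigma_E .$$
Then $\psi_{\lambda,E}=1$ on $S\cap E$, and $|\psi_{\lambda,E}(x)|\lesssim\omega_\lambda(x,E)$ by (F1). Its frequencies lie in $[\lambda/2,2\lambda]$, both in $x$ and in $E$. For $t\le\lambda\le N$ we claim that
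$$\sup_x\sum_k\psi_{\lambda,E_k}(x)^2\prec Nt^{-c},\qquad\max_{i\text{ good}}\sum_{k\ne i}\sigma_{E_i}(\zeta\psi_{\lambda,E_k})^2\prec N^{-2\varepsilon}. \tag{11}$$

The first bound follows from (1) and (2). For the second, condition on $E_i$. Let $v_k\in L_2(\sigma_{E_i})$ be the restriction of $\psi_{\lambda,E_k}$ if $\operatorname{dist}(E_i,E_k)\ge r/2$, and zero otherwise. These independent vectors lie in a fixed space of dimension $N^{O(1)}$, and (9) gives $\|v_k\|^2\lesssim N^{-2\varepsilon}$.

For $z\in L_2(\sigma_{E_i})$, Schur's test gives $\|D_\lambda(z\sigma_{E_i})\|_2^2\lesssim\lambda^c\|z\|^2$. Hence, by (F3),
$$\mathbb E\langle z,v_k\rangle^2\le a_\lambda^{-2}\|RD_\lambda(z\sigma_{E_i})\|_2^2\lesssim\lambda^{-2c}\lambda^{1-\ell}\lambda^c\|z\|^2=\lambda^{-(n-1)}\|z\|^2 .$$
Now (1) gives $\|\sum_kv_k\otimes v_k\|_{\rm op}\prec N^{-2\varepsilon}$. An operator norm bound applies to every test vector, including the random vector $\zeta|_{S\cap E_i}$. This proves (11).

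*Step 3: successive corrections.* Fix an integer $J>(3\ell+6)/\varepsilon$, and put $\lambda_j=t(\log N)^j$ for $0\le j\le J$. Starting from $u_0=1$, define
$$y_{j,i}=\sigma_{E_i}(\zeta u_j),\qquad u_j=u_{j-1}-\sum_{k\text{ good}}y_{j-1,k}\,\psi_{\lambda_j,E_k}.$$
For good $i$,
$$y_{j,i}=(1-\sigma_{E_i}(\zeta))\,y_{j-1,i}-\sum_{k\ne i,\ k\text{ good}}y_{j-1,k}\,\sigma_{E_i}(\zeta\psi_{\lambda_j,E_k}). \tag{12}$$

Let $\sum Z_k$ be either the sum in (12) or the sum defining $u_j(x)$ at a fixed $x$. Its terms are dependent, but the gaps between the frequencies make them superorthogonal. This is a classical device for lacunary series; see [16].

To verify it, condition on the auxiliary points. By induction, every $y_{j-1,i}$ has degree $O(\lambda_{j-1})$ in each $E_k$. Fix an even $p$, and suppose that an index $k$ occurs exactly once in a product $Z_{k_1}\cdots Z_{k_p}$. As a function of $E_k$, the factor containing $\psi_{\lambda_j,E_k}$ has frequencies at least $\lambda_j/2$. All other factors, together with the conditional density of $E_k$, have total degree $O_p(\lambda_{j-1})$. For large $N$, the product therefore has mean zero by (F2).

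Only products in which every index repeats contribute to the $p$-th moment. Each such pattern of indices sums to at most $(\sum Z_k^2)^{p/2}$ in absolute value. Thus
$$\mathbb E\Big(\sum Z_k\Big)^p\le C_p\,\mathbb E\Big(\sum Z_k^2\Big)^{p/2}.$$
All these variables are deterministically bounded by $N^{O(1)}$. So, for $a$ any fixed power of $N$, Markov's inequality shows that $\sum Z_k^2\prec a^2$ implies $\sum Z_k\prec a$. Induction using (10)–(12) gives
$$\max_{i\text{ good}}|y_{j,i}|\prec N^{-j\varepsilon},\qquad\|u_j\|_\infty\prec(Nt^{-c})^{1/2}.$$

For bad $i$ we have $y_{J,i}\prec N^{-B}$, since $\zeta_0$ vanishes on $S\cap E_i$. The corrections are orthogonal to $\zeta$, so $\sigma(\zeta u_J)=\sigma(\zeta)$. This is $1-o(1)$ by (10). As $\zeta u_J$ has degree $O(\lambda_J)$, (F1) gives
$$\|\zeta u_J\|_{C^2}\prec N^{1/2}t^{2-c/2}.$$

*Step 4: exact vanishing.* Pick $x_i$ uniformly in $S\cap E_i$. With probability $1-O(N^{2-3c})$, we have $\operatorname{dist}(x_i,E_k)>N^{-3}$ for all $k\ne i$. Bumps of radius $N^{-3}$ at the $x_i$ then give functions $b_i$ with $Rb_i(E_k)=\delta_{ik}$ and $\|b_i\|_{C^2}\lesssim N^{3\ell+3}$.

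Put $u=\zeta u_J-\sum_iy_{J,i}b_i$. Then $Ru(E_i)=0$ for every $i$. By the choice of $J$, the last correction is $o(1)$ in $C^2$. Lemma 2.5 gives $\mathrm{WCE}_\ell\ge N^{-\beta-O(\varepsilon)}$ for all weights. Decreasing $\varepsilon$ completes the proof. ∎

**Remark 2.8 (Nonlinear estimators).** For $\ell=2$, the bodies $K_{s_0}$ and $K_{-s_0}$ in Lemma 2.5 have exactly the same projection areas on $E_1,\dots,E_N$. In that case the bound $N^{-2/c}$ and Theorem 2.7 hold for every estimator based on these areas, linear or not.

## 3. Beyond Independent Points

In this section $\ell$ is even. We write $a\lessapprox b$ for $a\le C_\varepsilon N^{C\varepsilon}b$, where $C$ depends only on $n$. We use Tchakaloff's theorem in the following form: $\mathrm O(n)$ carries a cubature rule with nonnegative weights and $O(L^{n^2})$ points that is exact up to degree $L$.

### 3.1. Complex hyperplanes

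Complex projective designs are known to give economical configurations of real subspaces [3]. The next lemma carries this idea over to projection functions, which are not polynomials.

**Lemma 3.1.** *Let $n=\ell+2$ and $\rho\in C^\infty(G)$. There is a measure $\nu=\sum w_i\delta_{E_i}$ with $\lessapprox N$ atoms such that*
$$\|\rho\mu-\nu\|\lessapprox N^{-1/2-1/\ell},\qquad|w_i|\lessapprox N^{-1},\qquad\sup_x|\nu|(\omega_\lambda(x,\cdot))\lessapprox\lambda^{-2}\quad(1\le\lambda\lesssim N^{1/2}).$$
*If $\rho=1$, the weights may be taken nonnegative.*

*Proof.* Put $L=N^\varepsilon$. Replacing $\rho$ by $P_L\rho$ costs $O(N^{-B})$, so we assume that $\rho$ has degree $O(L)$.

Identify $\mathbb R^n$ with $\mathbb C^{n/2}$. The complex hyperplanes form a submanifold $\mathcal Y\subset G$ of real dimension $n-2=\ell$. Let $\eta$ be its $\mathrm U(n/2)$-invariant probability measure, and let $\eta_g$ be the image of $\eta$ under $g\in\mathrm O(n)$. Then $\int\eta_g\,dg=\mu$.

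We first show that $\Psi(x)=\eta(\rho\,\Omega_\lambda(x,\cdot))$ vanishes for $\lambda\ge CL$. For $v\in\mathrm U(n/2)$,
$$\Psi(vx_0)=v\cdot\int\rho(vE)\,\Omega_\lambda(x_0,E)\,d\eta(E),$$
which has degree $O(L)$ in $v$. Since $\mathrm U(n/2)$ is transitive on $S$, (F2) shows that $\Psi$ is a polynomial of degree $O(L)$. By Lemma 2.2 its frequencies are $\asymp\lambda$, so $\Psi=0$. The same argument applies to every $\eta_g$.

It follows that $\eta_g(\rho f_K)=\eta_g(\rho P_{L'}f_K)$ for a dyadic $L'\asymp L$. This is a polynomial of degree $O(L)$ in $g$. Tchakaloff's theorem therefore gives one convex combination, with $N^{O(\varepsilon)}$ terms, such that
$$\mu(\rho f_K)=\sum_ja_j\,\eta_{g_j}(\rho f_K)\qquad\text{for every }K .$$

On each $g_j\mathcal Y$, apply Lemma 2.3 to the space of all functions of degree at most $Ct$, where now $t=N^{(1-2\varepsilon)/\ell}$. This space has dimension $O(t^\ell)$. It contains the restrictions of $\rho$, of $P_{\lambda_0}f_K$, and of the entries of $\Omega_\lambda(x,\cdot)$ for $\lambda\le t$.

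By transitivity, $\eta_{g_j}(\omega_\lambda(x,\cdot))$ does not depend on $x$, so it is $\asymp\lambda^{-2}$ by (2). These are the only properties used to prove (7) and (8). Each term $\rho\eta_{g_j}$ is thus approximated with error $\prec N^{-1/2}t^{-1}$. Fix successful samples and combine them with the coefficients $a_j$. ∎

### 3.2. Faster rules in codimensions two and three

**Theorem 3.2.** *Let $\ell$ be even, $c\in\{2,3\}$, and $\varepsilon>0$. For all large $N$ there are $N$ points and real weights summing to one with*
$$\mathrm{WCE}_\ell(\mathcal X,w)\le N^{-\frac12-\frac{4-c}{2(n-2)}+\varepsilon}.$$
*For $c=2$ the weights may be taken nonnegative.*

*Proof.* Testing with a ball gives $|\sum w_i-1|\le\mathrm{WCE}_\ell$, so normalizing the weights is harmless. For $c=2$, apply Lemma 3.1 with $\rho=1$, and rename $N$ and $\varepsilon$.

Let $c=3$. The hyperplane $W=e_n^\perp$ has even dimension $\ell+2$. Let $\mu_W$ be the uniform probability measure on $\mathrm{Gr}(\ell,W)$. For $E\subset W$ define
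$$U_\theta=\mathrm{Id}+\theta\,e_ne_{n-1}^\top,\qquad K_\theta=U_\theta^\top K,\qquad F(\theta,E)=f_{K_\theta}(E).$$
Then $F(\theta,E)$ equals $f_K(U_\theta E)$ times a Jacobian that does not depend on $K$. Each value of $F$ therefore costs one projection of $K$. Since $f_K\le T_\ell(K)$, we have $F\lesssim I(K)$ for $|\theta|\le2$.

We also use the map $(\theta,y)\mapsto U_\theta y/|U_\theta y|$ from $\mathbb R\times(S\cap W)$ to $S$. It is a diffeomorphism from $\{y_{n-1}\ne0\}$ onto $\{x_{n-1}\ne0\}$. For bounded $\theta$ its Jacobian is $\asymp|y_{n-1}|$.

*Step 1: reduction to one family of hyperplanes.* Fix a nonzero $\chi\ge0$ in $C_c^\infty(0,1)$, and let $A=\operatorname{span}(e_1,\dots,e_\ell)$. For bodies $K'\subset W$, consider
$$\int\chi(|y_{n-1}|)\det\big(D^2h_{K'}(y)|_A\big)\,d\sigma_W(y).$$
This is the integral of a smooth translation-invariant form over the normal cycle of $K'$. It is thus a smooth, even, translation-invariant valuation of degree $\ell$. By the theorem of Alesker and Bernstein [1], in its standard smooth form, every such valuation equals $\mu_W(\rho f_{K'})$ for some smooth $\rho$. With this $\rho$, set
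$$\Phi(K)=\int\chi(\theta)\,\mu_W(\rho F(\theta,\cdot))\,d\theta .$$
The body $K_\theta$ has support function $h\circ U_\theta$, and $U_\theta$ fixes $A$ pointwise. The change of variables above therefore gives
$$\Phi(K)=\int_S\vartheta(x)\det(D^2h(x)|_A)\,d\sigma(x)$$
for a smooth nonzero $\vartheta\ge0$.

The determinant is an entry of $M_K$. By (4), all derivatives of $g\mapsto\Phi(gK)$ on $\mathrm O(n)$ are $O(I(K))$. The mean of this function is a fixed multiple of $I(K)$, and testing with a ball shows that the multiple is positive. A Tchakaloff rule of degree $N^\varepsilon$ thus expresses $I(K)$ through $N^{O(\varepsilon)}$ values $\Phi(g_jK)$, with relative error $O(N^{-B})$. It remains to discretize $\Phi$.

*Step 2: the rule.* Take $\nu=\sum w_i\delta_{E_i}$ from Lemma 3.1, applied in $W$ to $\rho$. Put $m=\lceil N^{1/\ell}\rceil$, and choose independent uniform shifts $\theta_i\in[0,1]$. Our rule is
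$$\widehat\Phi(K)=\sum_i\frac{w_i}m\sum_{\theta\in\theta_i+\mathbb Z/m}\chi(\theta)F(\theta,E_i).$$
It uses $\lessapprox Nm$ projections. By Poisson summation, $\widehat\Phi(K)=\sum_{k\in2\pi m\mathbb Z}H_k$, where
$$H_k=\int\chi(\theta)e^{-\mathrm ik\theta}\,\nu_k(F(\theta,\cdot))\,d\theta,\qquad\nu_k=\sum_iw_ie^{\mathrm ik\theta_i}\delta_{E_i}.$$
Lemma 3.1 gives $|H_0-\Phi(K)|\lessapprox N^{-1/2}m^{-1}I(K)$.

For $k\ne0$ and smooth $q$, subtracting the linear interpolant of $q$ on $[0,1]$ and integrating by parts gives
$$\Big|\int\chi(\theta)e^{-\mathrm ik\theta}q(\theta)\,d\theta\Big|\lesssim k^{-2}\int_0^1|q''|+|k|^{-B}\sup_{[0,1]}|q|. \tag{13}$$
By (3), $F$ is convex in $\theta$, so $\int_0^1\partial_\theta^2F\,d\theta\lesssim I(K)$. Hence $|H_k|\lessapprox k^{-2}I(K)$. The terms with $|k|>N^{1/2}$ therefore contribute $\lessapprox N^{-1/2}m^{-1}I(K)$ in total.

*Step 3: the terms with $0<|k|\le N^{1/2}$.* We work on $\mathrm{Gr}(\ell,W)$, where the codimension is two. Choose dyadic $\kappa\le\Lambda$ with $\kappa\asymp|k|$ and $\Lambda\asymp N^{1/2}$. The phases $e^{\mathrm ik\theta_i}$ are independent and centered. Let $\Gamma$ be a fixed kernel with $|\Gamma|\lesssim\omega_\lambda$ for some $\lambda\le\Lambda$, and with Lipschitz constant $N^{O(1)}$. Hoeffding's inequality and Lemma 3.1 give
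$$\sup_y|\nu_k(\Gamma(y,\cdot))|\prec\sup_y\Big(\sum_iw_i^2\,\omega_\lambda(y,E_i)\Big)^{1/2}+N^{-B}\lessapprox N^{-1/2}\lambda^{-1}. \tag{14}$$
We use (14) for only polynomially many pairs $(k,\Gamma)$, none depending on $K$. Fix shifts for which all these bounds hold.

For the high frequencies, (5) and (14) give
$$|\nu_k((1-P_\kappa)F(\theta,\cdot))|\lessapprox(N^{-1/2}\kappa^{-1}+N^{-1})\,I(K).$$

For the low frequencies, put $q(\theta)=\nu_k(P_\kappa F(\theta,\cdot))$, so that $|q|\lessapprox I(K)$. Differentiate (3) twice for the body $K_\theta$, with $v=e_n$ and $a=\pi_Ee_{n-1}$. This gives
$$\partial_\theta^2F(\theta,E)=|S^{\ell-1}|\int y_{n-1}^2\,\langle\xi\wedge e_n,M_{K_\theta}(y)\,\xi\wedge e_n\rangle\,d\sigma_E(y),$$
where $\xi$ represents $E\cap y^\perp$. Apply $P_\kappa$ and exchange the integrals, as in Lemma 2.2. By (6), there is a kernel $\Gamma$, independent of $K$ and $\theta$, with $|\Gamma|\lesssim\omega_\kappa$ and
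$$q''(\theta)=\kappa^2\int y_{n-1}^2\,\langle\nu_k(\Gamma(y,\cdot)),M_{K_\theta}(y)\rangle\,d\sigma_W(y).$$
Now $\operatorname{trace}M_{K_\theta}(y)\lesssim\operatorname{trace}M_K(U_\theta y/|U_\theta y|)$, and $y_{n-1}^2$ is dominated by the Jacobian of our change of variables. Thus (4) and (14) give
$$\int_0^1|q''|\lessapprox\kappa N^{-1/2}I(K).$$
Use (13) and $|k|\ge N^{1/\ell}$, and add the high-frequency bound. We obtain $|H_k|\lessapprox N^{-1/2}|k|^{-1}I(K)$.

Summing over $k$ gives $|\widehat\Phi(K)-\Phi(K)|\lessapprox N^{-1/2-1/\ell}I(K)$, using $\lessapprox N^{1+1/\ell}$ projections. The resulting exponent is
$$\frac{1/2+1/\ell}{1+1/\ell}=\frac12+\frac1{2(\ell+1)}=\frac12+\frac1{2(n-2)} .$$
Renaming $N$ and $\varepsilon$ completes the proof. ∎

### 3.3. Application to the second intrinsic volume

For $\ell=2$ the exponent in Theorem 3.2 equals $2/c$, which matches Corollary 2.6. Together with Theorems 2.4 and 2.7, this gives the following result.

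**Corollary 3.3.** *For $T_2$, the least worst-case error over $N$ points and real weights is $N^{-1+o(1)}$ in $\mathbb R^4$ and $N^{-2/3+o(1)}$ in $\mathbb R^5$. For independent uniform points with the best real weights, it is $N^{-5/6+o(1)}$ and $N^{-5/8+o(1)}$ respectively, in probability.*

The larger experiment in [19] computes $T_1$ and $T_2$ of a cube in $\mathbb R^5$, and reports errors that follow the Sobolev rate $N^{-5/7}$. Our bounds do not contradict an observation about a single body. They show that no points and weights achieve this rate for $T_2$ uniformly over convex bodies, since $2/3<5/7$. They also show that no change of kernel, smoothness, or lengthscale takes independent uniform flags past the exponent $5/8$.

## 4. Conclusion

This article found the worst-case exponent of optimally weighted independent uniform points in the Cauchy–Kubota formula, for every fixed $n\ge3$ and every order $1\le\ell\le n-1$. One nonnegative rule on flags attains all these exponents together. They are optimal among all points when $\ell=1$ or $c\notin\{2,3\}$, and they fall short by a power of $N$ when $c\in\{2,3\}$ and $\ell$ is even.

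For $c\in\{2,3\}$, we have not determined the best exponent over all points when $\ell\ge3$, nor whether independent points are suboptimal for odd $\ell\ge3$. We also leave open whether the factors $N^\varepsilon$ can be removed, and whether the faster rules in codimension three can have nonnegative weights.
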